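# Graphs from Codes: The Exact Bit–Degree Exponent for Navigable Graphs on Random High-Dimensional Vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

The UBASE search engine builds its graph index from SymRaBitQ codes alone, without the original vectors. We ask how many extra edges such a builder must spend for greedy search, run with exact distances, to reach every stored point from every start. We consider $n$ independent uniform points on the sphere in dimension $D\ge\ln^7 n$, each compressed separately by the same data-independent encoder. A builder with exact distances can achieve degree $n^{1/2+o(1)}$.

For every fixed rate of $R$ bits per coordinate, we determine the optimal degree exponent over all such encoders and all builders. It equals $1$ up to a threshold $R_c\approx0.8856$, and then decreases to $1/2$ along an explicit curve. One-bit SymRaBitQ forces degree $n^{1-o(1)}$ for every builder, while its two-bit and five-bit codes permit degrees $n^{0.89}$ and $n^{0.58}$. We also determine the optimal exponent when a vanishing fraction of the targets may be lost.

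## 1 Introduction

A graph index answers a query by repeatedly moving to a neighbor that is closer to it. Building the graph normally requires the full-precision vectors. UBASE [1] removes them from construction: it encodes each vector once and runs the DiskANN builder [2] on code-to-code distances. Its quantizer, SymRaBitQ, uses the codes of RaBitQ [3, 4], with five bits per coordinate for construction and one for traversal. The reported saving is 80% of peak build memory.

The analysis in [1] concerns a single distance estimate. Construction errors differ from query errors because they persist, and exact distances at query time cannot restore a missing edge. The builder can protect itself only by adding edges. This raises a question:

> *If the builder sees only $R$ bits per coordinate, how many edges does it need to make the graph navigable for the true vectors?*

Existing results do not answer it. With exact distances, every point set has a navigable graph of average degree $O(\sqrt{n\log n})$, and this is nearly tight for random sign vectors [5]. For quantized vectors, the least mean squared error of an inner-product estimate is known [6]. Navigability, however, depends on the worst of $n^2$ pairs, which a mean squared error does not describe.

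We answer the question for uniform random points in dimension $D\ge\ln^7n$ and data-independent encoders. Our contributions are:

- **The exact exponent.** We prove matching upper and lower bounds on the degree exponent at every fixed rate. At or below $R_c\approx0.8856$ bits, navigability requires $n^{2-o(1)}$ edges. We also find the exponent when $o(n)$ targets may be lost.
- **Bounds for SymRaBitQ.** We obtain both exponents exactly at one bit, and upper bounds at every bit width. Two bits is the least width that gives a navigable graph with a polynomial saving over the complete graph.
- **A sharp bound for pair tests.** We bound how rarely any test on two codes can miss a close pair. This takes the converse of [6] from mean squared error to events of probability $n^{-\Theta(1)}$.

## 2 Model & Challenges

### 2.1 Model

**Data.** The points are $o_i=X_i/|X_i|$ for $1\le i\le n$, where the $X_i\sim N(0,I_D)$ are independent. Throughout, $n\to\infty$ and $D\ge\ln^7n$, while rates and exponents are fixed.

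**Encoders and builders.** An *encoder* is a measurable map $c$ from $\mathbb R^D$ to a finite set. A *builder* is any map from $(c(X_1),\dots,c(X_n))$ to a directed graph without loops. The two may share randomness that is independent of the data. Our lower bounds let the encoder see $X_i$, and our upper bounds use only $o_i$. We consider two classes.

- A *rate-$R$ encoder*, for $R>0$, takes at most $2^{RD+o(D)}$ values.
- A *sign encoder* outputs the coordinate signs of $x-\theta$, for a fixed vector $\theta$ and a fixed orthonormal basis, together with $o(D)$ arbitrary further bits.

**SymRaBitQ.** We take the centroid to be the origin, and omit the rotation since it preserves the data distribution. The $B$-bit code of $o$ is the closest vector $\bar o$ among the normalized points of the grid $\{\pm\frac12,\pm\frac32,\dots,\pm\frac{2^B-1}2\}^D$. With $\gamma_o=\langle\bar o,o\rangle$, the code-to-code distance is
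$$\operatorname{SymDist}(o,o')=2-2\langle\bar o,\bar o'\rangle/(\gamma_o\gamma_{o'}).$$
We assume the scalars are stored to accuracy $o(1)$ in $o(D)$ bits. One-bit SymRaBitQ is then a sign encoder.

**Navigability.** A pair $s\ne t$ is *stuck* if no out-neighbor of $s$ is closer to $o_t$ than $o_s$ is, in true distance. A target $t$ is *lost* if some pair $(s,t)$ is stuck. The graph is *navigable* if no target is lost, that is, if greedy search reaches every point from every start.

### 2.2 Challenges

A lower bound faces two obstacles.

- **Arbitrary cells.** The set of vectors sharing a code can have any shape. An estimation error with large variance could still be bounded, and a bounded error would never hide an unusually close pair.
- **Indirect routes.** A missing edge $(s,t)$ is harmless if another neighbor of $s$ is closer to $t$. The builder sees all $n$ codes and may choose neighbors for this purpose.

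## 3 Results Overview

**Correlation.** Define $r(R)\in(0,1)$ by
$$r(R)^2=\max_{0<\omega\le1}\omega\,(1-2^{-2R/\omega})^2.$$
Then $1-r(R)^2$ is the distortion–rate function of Ordentlich and Polyanskiy [6]. We have $r(R)=1-2^{-2R}$ for $R\ge R^*\approx0.906$. Below $R^*$, the function $r(R)^2$ follows its tangent through the origin, of slope about $0.5646$. It is concave and increasing.

For SymRaBitQ the corresponding quantity is $q_B$, where $1-q_B$ is the least mean squared error of a symmetric uniform $2^B$-level quantizer for $N(0,1)$. Thus $q_1=2/\pi$, and $q_2,\dots,q_5$ are about $0.8812$, $0.9626$, $0.9885$ and $0.9965$ [7].

**Exponents.** For $0<r<1$, let
$$a_1(r)=\frac{1+\sqrt{1-r^2}}2,\qquad a_2(r)=\begin{cases}1,&r^2\le\frac12,\\[2pt] \dfrac12+\dfrac{\sqrt{(1-r^2)(4r^2-1)}}{2r},&r^2>\frac12.\end{cases}$$
Theorems 1 and 2 show that the optimal degree exponent at rate $R$ is $a_2(r(R))$ for navigability, and $a_1(r(R))$ if $o(n)$ targets may be lost. The threshold $R_c$ solves $r(R_c)^2=1/2$.

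**Table 1.** Degree exponents, rounded. SymRaBitQ entries with two or more bits are upper bounds. All other entries are exact.

| Bits | Navigable: best encoder | Navigable: SymRaBitQ | $o(n)$ lost: best encoder | $o(n)$ lost: SymRaBitQ |
|---|---|---|---|---|
| 1 | 0.993 | 1 | 0.831 | 0.886 |
| 2 | 0.794 | 0.889 | 0.674 | 0.736 |
| 3 | 0.652 | 0.732 | 0.588 | 0.636 |
| 4 | 0.576 | 0.631 | 0.544 | 0.576 |
| 5 | 0.538 | 0.572 | 0.522 | 0.542 |

**Where the exponents come from.** Put
$$L=\sqrt{2\ln n},\qquad Z(x,x')=\frac{\langle x,x'\rangle}{L\sqrt D},\qquad I_r(y,z)=z^2+\frac{(rz-y)^2}{1-r^2}\quad(0<y<rz).$$
A random pair has $Z\ge z$ with probability $n^{-z^2+o(1)}$. Informally, a vertex of degree $n^a$ can link to all targets whose standardized code similarity exceeds $\sqrt{1-a}$. For any other target, its best neighbor has similarity about $\sqrt a$. A pair is at risk if its code similarity is below the first level and its true similarity is above the second. For Gaussian scores with correlation $r$, this has probability about $n^{-J(a)}$, where
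$$J(a)=I_r(\sqrt{1-a},\sqrt a)=\frac{1-2r\sqrt{a(1-a)}}{1-r^2},\qquad \frac1{1+r^2}<a<1.$$
On this interval $J$ increases from $1/(1+r^2)$ to $1/(1-r^2)$. Solving $J(a)=\kappa$ for $\kappa\in\{1,2\}$ shows that $a_\kappa(r)>1/(1+r^2)$ and
$$J(a)>\kappa\ \text{ if }a>a_\kappa(r),\qquad J(a)<\kappa\ \text{ if }a<a_\kappa(r).\tag{1}$$

## 4 Code-Only Construction

The builder follows the near-neighbors-plus-hubs design of Diwan et al. [5], with code distances in place of true distances.

**Algorithm 1.** Given $a<1$, let $k=\lfloor n^a/2\rfloor$.

1. Call the first $k$ points *hubs*, and link every point to every hub other than itself.
2. Link every point to the $k$ other points nearest to it in code distance.

**Theorem 1 (Construction).** *In the model of §2.1, fix $a<1$.*

- *If $a>a_2(q_B)$, then Algorithm 1 with $B$-bit SymDist gives a navigable graph with probability $1-o(1)$, and greedy search takes at most two hops.*
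- *If $a>a_1(q_B)$, then the expected number of lost targets is $o(n)$.*

*Both statements hold with $r(R)$ in place of $q_B$, for a suitable rate-$R$ encoder and code distance. All out-degrees are at most $n^a$.*

*Proof.* See Appendix A. ∎

**Remark 1 (The optimal encoder).** The rate-$R$ encoder uses a random codebook and is not computationally efficient. As in [6], it ignores some coordinates when $R<R^*$.

## 5 Lower Bound

**Arbitrary builders.** The lower bound restricts only the total number of edges, and it places no limit on computation.

**Theorem 2 (Lower bound).** *In the model of §2.1, take any rate-$R$ encoder and put $r=r(R)$, or take any sign encoder and put $r=2/\pi$. Take any builder that outputs at most $n^{1+a}$ edges.*

- *If $a<a_2(r)$, then the graph is navigable with probability $o(1)$.*
- *If $a<a_1(r)$, then the expected number of lost targets is $\Omega(n)$.*

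*Proof.* See Appendix C. ∎

**Example 1.** Since $(2/\pi)^2<1/2$, one-bit SymRaBitQ requires $n^{2-o(1)}$ edges for navigability. No choice of pruning rule, and no use of the stored scalars, avoids this.

**Pair tests.** The main step concerns two vectors. If a test on their codes rarely fires, it must miss close pairs as often as the Gaussian calculation of §3 predicts.

**Theorem 3 (Pair tests).** *Let $D\ge\ln^7n$, let $c$ and $r$ be as in Theorem 2, and let $X,Y\sim N(0,I_D)$ be independent. Fix $0<y<rz$ and $\varepsilon>0$. There is $\eta_1>0$ such that the following holds for large $n$. If $\Psi$ is an event determined by $(c(X),c(Y))$ with $\mathbb P(\Psi)\le2n^{-y^2}$, and $U\subset\mathbb R^D$ has Gaussian measure at most $\eta_1$, then*
$$\mathbb P\big(Z(X,Y)\ge z,\ \text{not }\Psi,\ X\notin U,\ Y\notin U\big)\ge n^{-I_r(y,z)-\varepsilon}.$$

*Proof.* See Appendix B. ∎

**Remark 2 (How the obstacles are handled).** We reveal a small number of extra bits per coordinate, which splits each cell into sub-Gaussian pieces. For almost all pairs of pieces, the inner product then has Gaussian tails at the scale we need. This handles arbitrary cells. For indirect routes, we use Theorem 3 to plant one close pair that the builder cannot pick out from its many competitors.

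## 6 Lessons

The following conclusions apply to the model of §2.1.

**Lesson 1: Construction needs its own bit budget.** Exact distances during search do not rescue a graph with $n^{2-\Omega(1)}$ edges built from sign codes. This is consistent with UBASE's use of longer codes for construction.

**Lesson 2: At high rates, each bit halves the excess exponent.** As $R\to\infty$, we have $a_2(r(R))-\frac12\sim\sqrt{3/2}\cdot2^{-R}$.

**Lesson 3: A better quantizer saves less than one bit.** For $2\le B\le5$, Table 1 shows that $B$-bit SymRaBitQ has smaller exponents than every encoder of rate $B-1$.

## 7 Related Work

**Navigable graphs.** Diwan et al. [5] established the exponent $1/2$. Later work studies the sparsest graph for a given instance [8], relaxed navigability [9], and thresholds for search on the sphere [10]. These works give the builder exact distances. The relaxation in [9] lets each source fail on a fraction of the targets, whereas $a_1$ requires most targets to be reached from all sources.

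**Construction from inexact distances.** The closest model is the bi-metric framework of Xu, Silwal and Indyk [11], which builds with a proxy metric and searches with the true one. Its size bound is exponential in the doubling dimension and gives no saving on our nearly equidistant points. QuIVer [12] builds graphs from two-bit codes. Xiao and Cao [13] bound the probability that quantization changes a comparison or a neighbor list over a given candidate set. Theorem 2 concerns every builder.

**Compressed inner products.** The function $r(R)$ and the entropy argument in Lemma 5 are due to Ordentlich and Polyanskiy [6]. Ingber, Courtade and Weissman [14] find error exponents for similarity queries at a constant similarity level. Chakrabarti and Regev [15] prove anti-concentration of the inner product between two large Gaussian sets, at small rates and without sharp constants. Lemma 2 is an elementary relative of the measure decompositions of Eldan [16, 17] and Austin [18]. Lemma 4 is a cavity calculation of the kind used for spin glasses.

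## 8 Conclusion

We determined the degree exponent of navigable graphs built from codes of random points, at every fixed rate. The results are asymptotic, and the condition $D\ge\ln^7n$ is far from practical dimensions. The lower bounds do not cover beam search, a fixed entry point, or encoders trained on the indexed data. The exact exponents of SymRaBitQ for $B\ge2$ remain open, between the bounds in Table 1.

# Appendix

An event is *negligible* if its probability is $O(n^{-K})$ for every fixed $K$. Since $L^2\le2D^{1/7}$, any event of probability $\exp(-\Omega(D^{1/5}))$ is negligible. In particular, it is negligible that a standard Gaussian vector falls outside the shell
$$\mathcal S=\{x:\ \big||x|^2-D\big|\le D^{2/3}\}.$$
For two vectors in $\mathcal S$, the cosine equals $(1+o(1))ZL/\sqrt D$. We write $Z_{st}=Z(X_s,X_t)$, and $N(s)$ for the out-neighbors of $s$.

## A Proof of Theorem 1

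We first prove a tail bound, then verify its hypotheses for both encoders, and finally analyze the graph.

Fix $\omega\in(0,1]$ and $q\in(0,1)$, and let $d=\lceil\omega D\rceil$. Split the coordinates into two blocks, the first $d$ and the rest. Call a random pair $(X,\bar X)$ *regular* if:

- $X$ is standard Gaussian, and $\bar X$ has norm $\sqrt d$ and is supported on the first block;
- its law is invariant when the same block-preserving signed permutation is applied to both vectors;
- outside a negligible event, $\|\bar X\|_\infty\le D^{1/10}$ and $\langle X,\bar X\rangle\ge(\sqrt q-o(1))d$.

**Lemma 1.** *Let $(X,\bar X)$ and $(Y,\bar Y)$ be independent and regular. Put $r=q\sqrt\omega$ and $V=\langle\bar X,\bar Y\rangle/(L\sqrt d)$, and fix $0<y<rz$. Conditionally on any $(Y,\bar Y)$ outside a negligible set,*
$$\mathbb P(V\ge y)\le n^{-y^2+o(1)},\qquad \mathbb P(V\le y,\ Z\ge z)\le n^{-I_r(y,z)+o(1)}.$$

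*Proof.* After discarding negligible events, both pairs satisfy the bounds in the definition, and $\|X\|_\infty,\|Y\|_\infty\le D^{1/10}$. Also, each block of $X$ and $Y$ has squared norm $1+o(1)$ times its length. Fix such vectors, and apply a uniform block-preserving permutation $\pi$ and uniform signs to $(X,\bar X)$. For fixed $\lambda_1,\lambda_2\ge0$,
$$L(\lambda_1Z-\lambda_2V)=\sum_i\pm\xi_i,\qquad \xi_i=\frac{\lambda_1X_{\pi(i)}Y_i}{\sqrt D}-\frac{\lambda_2\bar X_{\pi(i)}\bar Y_i}{\sqrt d}.$$
With $v=\lambda_1^2+\lambda_2^2-2r\lambda_1\lambda_2$, we have
$$\mathbb E_\pi\sum_i\xi_i^2=\lambda_1^2(1+o(1))+\lambda_2^2-2\lambda_1\lambda_2\frac{\langle X,\bar X\rangle\langle Y,\bar Y\rangle}{d\sqrt{dD}}\le v+o(1).$$
A transposition changes $\sum_i\xi_i^2$ by $O(D^{-3/5})$. By Azuma's inequality for the martingale that exposes $\pi$, a deviation of any fixed size has probability $\exp(-\Omega(D^{1/5}))$. Hoeffding's inequality for the signs then gives, for fixed $w>0$ and either choice of sign,
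$$\mathbb P\big(\pm(\lambda_1Z-\lambda_2V)\ge w\big)\le n^{-w^2/v+o(1)}.$$
For the first claim, take $(\lambda_1,\lambda_2)=(0,1)$. For the second, take $\lambda_1=z-ry$, $\lambda_2=rz-y$ and $w=\lambda_1z-\lambda_2y$. Then $w=(1-r^2)I_r(y,z)$ and $v=(1-r^2)w$. ∎

**SymRaBitQ is regular.** Take $\omega=1$, $q=q_B$ and $\bar X=\sqrt D\,\bar o$. The grid is invariant under signed permutations, ties have probability zero, and $\|\bar X\|_\infty\le2^B$.

The function $\gamma_o$ is a maximum of unit linear functionals, so it is 1-Lipschitz. By concentration on the sphere, it is within $o(1)$ of its mean outside a negligible event. Rounding $X$ with the best uniform quantizer gives a multiple of a grid point. By the law of large numbers, its squared distance from $X$ is $(1-q_B+o(1))D$ with probability $1-o(1)$. Hence $\mathbb E\gamma_o\ge\sqrt{q_B}-o(1)$, which proves regularity. Concentration of $\gamma_o$ also shows that SymDist ranks pairs by a score of the form $(1+o(1))V$.

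**The rate-$R$ encoder.** Suppose $a>a_\kappa(r(R))$. Let $\omega$ attain the maximum defining $r(R)$. By continuity, choose $q<1-2^{-2R/\omega}$ with $a>a_\kappa(q\sqrt\omega)$.

Draw an infinite sequence of independent uniform codewords on the sphere of radius $\sqrt d$ in the first block. Let $C_i$ be the cap of vectors whose cosine with the first block of $X_i$ is at least $\sqrt q$. Let $\bar X_i$ be the first codeword in $C_i$. The code is its index, replaced by $1$ if the index exceeds $2^{RD}$. The code distance is the Euclidean distance between codewords. A cap has measure $(1-q)^{d/2+o(d)}\ge2^{-RD}e^{\Omega(D)}$, so replacement is negligible.

Outside a negligible event, the first blocks of the data have pairwise cosines $o(1)$. A uniform point of $C_i$ then lies in another given cap with probability $e^{-\Omega(D)}$, because its component orthogonal to the axis of $C_i$ has a uniform direction. Given the data, the first codewords to fall in the disjoint sets $C_i\setminus\bigcup_{j\ne i}C_j$ are independent and uniform in those sets. Up to negligible total variation, we may therefore draw the $\bar X_i$ independently and uniformly from the $C_i$. The pairs $(X_i,\bar X_i)$ are then independent and regular.

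**The graph.** Put $r=q\sqrt\omega$ and let $a>a_\kappa(r)$. By (1), we can choose $\sqrt{1-a}<y'<y$ and $z<z'<\sqrt a$ with $y<rz$ and $I_r(y,z)>\kappa$. Outside a negligible event, all vectors lie in $\mathcal S$ and the following two properties hold.

First, every $s$ has at most $n^{1-y'^2+o(1)}<k$ points $t$ with $V_{st}\ge y'$, by Lemma 1 and the Chernoff bound. So $V_{st}>y$ implies $t\in N(s)$.

Second, every $t$ has a hub $u\ne t$ with $Z_{ut}\ge z'$. Indeed, given $X_t\in\mathcal S$, each such hub qualifies independently with probability $n^{-z'^2+o(1)}$, and $z'^2<a$.

Call $t$ *bad* if some $s\neq t$ has $Z_{st}\ge z$ and $V_{st}\le y$. By Lemma 1, the expected number of bad targets is $o(n^{2-\kappa})$. Suppose $t$ is not bad, and let $u$ be its hub. Every $s\ne t$ that is at least as close to $t$ as $u$ has $Z_{st}\ge z$, so it links to $t$. Every other $s\neq t$ links to the closer point $u$. Greedy search therefore reaches $t$ in at most two hops. Taking $\kappa=2$ and $\kappa=1$ proves the theorem. ∎

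## B Proof of Theorem 3

Put $\Gamma=1-r^2$. Both encoder classes are closed under appending a bit, and under composition with $x\mapsto g+\lambda x$ for $\lambda>0$. All estimates in Appendices B and C are uniform over a class once its $o(D)$ term is fixed. We may thus condition on any shared randomness.

### B.1 Sub-Gaussian Pieces

A probability measure $\nu$ with mean $m$ and covariance $\Sigma$ is *$\beta$-sub-Gaussian* if $\int e^{\langle h,x-m\rangle}d\nu\le e^{\beta|h|^2/2}$ for all $h$. In that case $\|\Sigma\|\le\beta$. By the variational formula for relative entropy, any probability measure $\tilde\nu$ with mean $\tilde m$ satisfies
$$|\tilde m-m|^2\le2\beta\,\mathrm{KL}(\tilde\nu\,\|\,\nu).\tag{2}$$
Let $m(h)$ be the mean of the tilted measure proportional to $e^{\langle h,x\rangle}\nu$, and put $e_\nu(h)=m(h)-m-\Sigma h$. By Jensen's inequality, the tilt has relative entropy at most $\langle h,m(h)-m\rangle$. So (2) gives
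$$|m(h)-m|\le2\beta|h|,\qquad |e_\nu(h)|\le3\beta|h|.\tag{3}$$

**Lemma 2.** *Let $\mu$ be a probability measure on the ball of radius $\sqrt{2D}$, and let $p=e^{-2D/\beta}$. Then $\mu=\sum_{j\ge0}p(1-p)^j\nu_j$, where every $\nu_j$ is $\beta$-sub-Gaussian. The index $j$ has entropy at most $2D/\beta+1$ nats.*

*Proof.* Let $\psi(h)=\ln\int e^{\langle h,x\rangle}d\mu$, and let $h_0$ maximize $\psi(h)-\beta|h|^2/2$. The tilt $\nu_0$ of $\mu$ by $h_0$ has mean $\nabla\psi(h_0)=\beta h_0$. Maximality gives
$$\psi(h_0+h)-\psi(h_0)\le\langle\beta h_0,h\rangle+\beta|h|^2/2,$$
so $\nu_0$ is $\beta$-sub-Gaussian. Also $|h_0|\le\sqrt{2D}/\beta$ and $\psi(h_0)\ge0$, so $d\nu_0/d\mu\le1/p$. Repeat with the probability measure $(\mu-p\nu_0)/(1-p)$. The geometric law has entropy at most $\ln(1/p)+1$. ∎

Next, we show that the mean of a piece responds linearly to a Gaussian tilt.

**Lemma 3.** *Fix $\beta,C_0,\varepsilon>0$, and let $G\sim N(0,I_D)$. The event $|e_\nu(\sigma G)|>\varepsilon L$ is negligible, uniformly over $\beta$-sub-Gaussian $\nu$ supported on $\mathcal S$ and over $|\sigma|\le C_0L/\sqrt D$.*

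*Proof.* Let $X\sim\nu$ and $W=X-m$, and put
$$w=\exp\!\big(\tfrac12\sigma^2(|X|^2-D)-\sigma^2\langle m,W\rangle\big),\qquad \phi_W(G)=e^{\sigma\langle W,G\rangle-\sigma^2|W|^2/2}.$$
The weight $w$ is a constant multiple of $e^{\sigma^2|W|^2/2}$. Hence
$$m(\sigma G)-m=F(G)/A(G),\qquad A=\mathbb E_W[w\phi_W],\quad F=\mathbb E_W[wW\phi_W].$$
We have $\sigma^2D^{2/3}=o(1)$, and $\sigma^2\langle m,W\rangle$ is sub-Gaussian with variance proxy $O(L^4/D)$. So $\|w-1\|_2=o(1)$.

Expand $A$ and $F$ in Hermite polynomials of $G$, and write $A_k,F_k$ for the parts of degree $k$. By Cauchy–Schwarz and the sub-Gaussian moment bounds,
$$A_0=1+o(1),\qquad |F_0|=|\mathbb E[(w-1)W]|=o(1),\qquad \|\mathbb E[wWW^{\mathsf T}]-\Sigma\|=o(1).$$
Since $F_1=\sigma\,\mathbb E[wWW^{\mathsf T}]G$, we get $|F_1-\sigma\Sigma G|=o(L)$ whenever $|G|\le2\sqrt D$.

For the remaining terms we use Gaussian hypercontractivity [19, Chapter 5]: for $p\ge2$,
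$$\|f\|_p^2\le\sum_k(p-1)^k\|f_k\|_2^2.$$
This also holds for vector-valued $f$, since the Ornstein–Uhlenbeck operator is an averaging operator. Let $(W',w')$ be an independent copy of $(W,w)$, and put $\xi=\langle W,W'\rangle$. The degree-$k$ parts of $\phi_W$ and $\phi_{W'}$ have inner product $(\sigma^2\xi)^k/k!$. Therefore
$$\|A-A_0\|_p^2\le\mathbb E\big[ww'(e^{p\sigma^2\xi}-1)\big],\qquad \|F-F_0-F_1\|_p^2\le\mathbb E\big[ww'\xi(e^{p\sigma^2\xi}-1-p\sigma^2\xi)\big].$$
The variable $\xi$ is sub-Gaussian with variance proxy $8\beta D$. Take $p=K\ln n$ with $K$ fixed, so that $p\sigma^2\sqrt D=O(L^4/\sqrt D)=o(1)$. By Cauchy–Schwarz, the first bound is $o(1)$. The second is
$$O(p^2\sigma^4D^{3/2})=O(L^8/\sqrt D)=o(L^2),$$
because $L^6\le8D^{3/7}$.

By Markov's inequality, each remainder exceeds $e$ times its $p$-norm with probability at most $n^{-K}$. Outside these events and the negligible event $|G|>2\sqrt D$, we have $A=1+o(1)$ and $|F-\sigma\Sigma G|=o(L)$. Since $|\sigma\Sigma G|=O(L)$ there, the lemma follows. ∎

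### B.2 The Inner Product Given Two Pieces

Fix $\beta$. Intersect each cell of the encoder with $\mathcal S$, and apply Lemma 2 to the Gaussian measure conditioned on that set. This gives $X$ a random *label*
$$\alpha=(c(X),\mathbf 1\{X\in\mathcal S\},j),$$
with $j=0$ outside the shell. Give $Y$ an independent label $\alpha'$ in the same way.

Let $\nu,\nu'$ be the conditional laws of $X,Y$ given their labels, with means $m,m'$ and covariances $\Sigma,\Sigma'$. Let $\mathcal I$ be the event that both vectors lie in $\mathcal S$. On $\mathcal I$, both laws are $\beta$-sub-Gaussian and supported on $\mathcal S$. Put
$$T=\frac{\langle X,Y\rangle}{\sqrt D}=LZ,\qquad \Lambda(\lambda)=\ln\mathbb E[e^{\lambda T}\mid\alpha,\alpha'],\qquad \tau=\frac{\operatorname{tr}\Sigma+m^{\mathsf T}\Sigma'm}{D}.$$

**Lemma 4.** *For fixed $\beta$ and $C_0$,*
$$\mathbb E\Big[\mathbf 1_{\mathcal I}\sup_{|\lambda|\le C_0L}\big|\Lambda(\lambda)-\tau\lambda^2/2\big|\Big]=o(L^2).$$

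*Proof.* Work on $\mathcal I$. Let $\sigma=\lambda/\sqrt D$ and $T_0=\langle m,m'\rangle/\sqrt D$. Let $Q_\lambda$ be the probability measure proportional to $e^{\lambda T}\,\nu\otimes\nu'$.

We have $\sqrt D(T-T_0)=\langle X-m,Y\rangle+\langle m,Y-m'\rangle$. Integrating over $X$ and then over $Y$ gives $\mathbb E[e^{2\lambda(T-T_0)}\mid\alpha,\alpha']\le e^{8\beta\lambda^2}$. By Cauchy–Schwarz and Jensen's inequality, every event $\mathcal B$ satisfies
$$Q_\lambda(\mathcal B)\le e^{4\beta\lambda^2}\,\mathbb P(\mathcal B\mid\alpha,\alpha')^{1/2}.\tag{4}$$

Fix $\varepsilon>0$, and let $\mathcal B$ be the event that one of the following fails:
$$|e_\nu(\sigma Y)|\le\varepsilon L,\qquad |e_{\nu'}(\sigma X)|\le\varepsilon L,\qquad |Y^{\mathsf T}\Sigma Y-\operatorname{tr}\Sigma|\le\varepsilon D.$$
Under the original law, $Y$ is a standard Gaussian independent of $\alpha$, and $X$ is one independent of $\alpha'$. So $\mathcal B\cap\mathcal I$ is negligible, by Lemma 3 and Bernstein's inequality for Gaussian quadratic forms. Since $e^{4\beta\lambda^2}=n^{O(1)}$, (4) gives $\mathbb E[\mathbf 1_{\mathcal I}Q_\lambda(\mathcal B)]=o(1)$.

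By (3) and $\|\Sigma\|\le\beta$, the three quantities above are always $O(L)$, $O(L)$ and $O(D)$ on $\mathcal I$. As $\varepsilon$ is arbitrary, their $Q_\lambda$-means, averaged over the labels, are $o(L)$, $o(L)$ and $o(D)$.

Under $Q_\lambda$, the law of $X$ given $Y$ is $\nu$ tilted by $\sigma Y$, and symmetrically for $Y$ given $X$. Hence
$$\Lambda'(\lambda)=\frac{\langle m,\mathbb E_{Q_\lambda}Y\rangle}{\sqrt D}+\frac\lambda D\,\mathbb E_{Q_\lambda}Y^{\mathsf T}\Sigma Y+\frac{\mathbb E_{Q_\lambda}\langle e_\nu(\sigma Y),Y\rangle}{\sqrt D},$$
$$\mathbb E_{Q_\lambda}Y=m'+\sigma\Sigma'm+\sigma\Sigma'(\mathbb E_{Q_\lambda}X-m)+\mathbb E_{Q_\lambda}e_{\nu'}(\sigma X).$$
By (3), $|\mathbb E_{Q_\lambda}X-m|=O(L)$. Substitute the second identity into the first, and use $|m|,|Y|\le\sqrt{2D}$. Uniformly in $|\lambda|\le C_0L$, we obtain
$$\mathbb E\big[\mathbf 1_{\mathcal I}\,|\Lambda'(\lambda)-T_0-\lambda\tau|\big]=o(L).$$
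Finally, $\mathbb E|T_0|\le\mathbb E|T|\le1$. Integrating in $\lambda$ proves the lemma. ∎

We now bound the variance parameter $\tau$ from below.

**Lemma 5.** *For every $\varepsilon>0$, there is a fixed $\beta$ such that $\mathbb E\tau\ge\Gamma-\varepsilon$ for large $n$. For every $\beta$, we have $\mathbb E\tau^2\le24$.*

*Proof.* By Jensen's inequality, $0\le\tau\le\mathbb E[|X|^2/D+T^2\mid\alpha,\alpha']$. Since $\mathbb E|X|^4\le3D^2$ and $\mathbb ET^4\le9$, the second claim follows.

Let $S=\mathbb E[mm^{\mathsf T}]$. Then $\mathbb E\Sigma=I-S$, and independence of the labels gives $\mathbb E\tau=1-\operatorname{tr}(S^2)/D$.

*Rate-$R$ encoders.* We follow [6]. Write the eigenvalues of $S$ as $1-2^{-2R_i}$. The Gaussian maximizes entropy for a given covariance, so
$$H(\alpha)\ge I(X;\alpha)\ge-\tfrac12\ln\det(I-S)=\ln2\sum_iR_i.$$
By Lemma 2, $\sum_iR_i\le(R+3/\beta+o(1))D$. Since $r(\cdot)^2$ is concave and increasing,
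$$\operatorname{tr}S^2\le\sum_ir(R_i)^2\le D\,r\big(R+3/\beta+o(1)\big)^2.$$

*Sign encoders.* Let $c_0$ be the sign vector, $m_0=\mathbb E[X\mid c_0]$ and $S_0=\mathbb E[m_0m_0^{\mathsf T}]$. The matrix $S_0$ is diagonal. Its entries are at most $2/\pi$, since a two-level quantizer of $N(0,1)$ has mean squared error at least $1-2/\pi$ [7].

Given $c_0$, the coordinates of $X$ are independent truncated Gaussians. Every exponential tilt of such a coordinate has variance at most one, so the conditional law is 1-sub-Gaussian. The matrix $S-S_0$ is the covariance of $m-m_0$, and (2) gives
$$\operatorname{tr}(S-S_0)\le2I(X;\alpha\mid c_0)\le2H(\alpha\mid c_0)\le4D/\beta+o(D).$$
Since $0\preceq S_0\preceq S\preceq I$,
$$\operatorname{tr}S^2\le\operatorname{tr}S_0^2+2\operatorname{tr}(S-S_0)\le\big((2/\pi)^2+8/\beta+o(1)\big)D.$$
In both cases, take $\beta$ large. ∎

**Lemma 6.** *Fix $0<\Gamma'<\Gamma$, and put $\eta_0=(\Gamma-\Gamma')^2/400$. Fix $\delta_1,\delta_2\in\mathbb R$ and $\eta>0$, and let $n$ be large. Let $E_0,E_1,E_2$ be events determined by the two codes that cover the sample space, with $\mathbb P(E_0)\le\eta_0$. Then, for some $j\in\{1,2\}$,*
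$$\mathbb P(E_j,\ |Z-\delta_j|\le\eta)\ge n^{-\delta_j^2/\Gamma'-\eta}.$$

*Proof.* Choose $\beta$ so that $\mathbb E\tau\ge(\Gamma+\Gamma')/2$. By Cauchy–Schwarz, $\mathbb E\tau\le\Gamma'+\sqrt{24\,\mathbb P(\tau\ge\Gamma')}$. So $\mathbb P(\tau\ge\Gamma')\ge4\eta_0$.

Apply Lemma 4 with $C_0=(|\delta_1|+|\delta_2|+1)/\Gamma'$. We obtain an event $\mathcal G\subset\mathcal I$, determined by the labels, of probability at least $3\eta_0$. On $\mathcal G$ we have $\Gamma'\le\tau\le3\beta$ and $\Lambda(\lambda)=\tau\lambda^2/2+o(L^2)$, uniformly for $|\lambda|\le C_0L$. For some $j\in\{1,2\}$, we have $\mathbb P(E_j\cap\mathcal G)\ge\eta_0$.

Fix labels in this event and a small constant $0<\eta'\le\min(\eta,1)$, and put $\lambda=\delta_jL/\tau$. The Chernoff bound with parameter $\pm\eta'L/\tau$ gives
$$Q_\lambda(|T-\delta_jL|>\eta'L)\le2\exp\big(-\eta'^2L^2/(2\tau)+o(L^2)\big)=o(1).$$
Undoing the tilt,
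$$\mathbb P(|Z-\delta_j|\le\eta'\mid\alpha,\alpha')\ge\tfrac12e^{\Lambda(\lambda)-\lambda\delta_jL-|\lambda|\eta'L}\ge n^{-(\delta_j^2+2|\delta_j|\eta')/\Gamma'-o(1)}.$$
Take $\eta'$ small enough and average over the labels. ∎

### B.3 Completing the Proof

Choose $0<b<y/r$ with $I_r(rb,z)<I_r(y,z)+\varepsilon/2$. We will take $\Gamma'$ close to $\Gamma$, and then $\eta$ small. Let $\eta_1=\eta_0/4$, with $\eta_0$ from Lemma 6. Append the bit $\mathbf 1\{x\in U\}$ to the encoder, and define
$$E_0=\{X\in U\text{ or }Y\in U\},\qquad E_1=\Psi,\qquad E_2=(E_0\cup E_1)^c,$$
$$\delta_1=-b\Gamma,\qquad \delta_2=z-b+2\eta.$$

Put $\rho=bL/\sqrt D$. Let $\mathbb P_b$ be the law under which
$$X=\sqrt\rho\,G+\sqrt{1-\rho}\,X_0,\qquad Y=\sqrt\rho\,G+\sqrt{1-\rho}\,Y_0,$$
for independent standard Gaussians $G,X_0,Y_0$. Given $G$, the codes are obtained from $X_0$ and $Y_0$ by an encoder of the same class.

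The marginals of $X$ and $Y$ are unchanged, so $\mathbb P_b(E_0)\le\eta_0/2$. By Markov's inequality, Lemma 6 applies conditionally on $G$ with probability at least $1/2$. Hence, for some $j\in\{1,2\}$,
$$\mathbb P_b\big(E_j,\ |Z(X_0,Y_0)-\delta_j|\le\eta\big)\ge\tfrac14n^{-\delta_j^2/\Gamma'-\eta}.$$
Expanding the inner product gives
$$Z(X,Y)=b\frac{|G|^2}D+\frac{\sqrt{\rho(1-\rho)}\,\langle G,X_0+Y_0\rangle}{L\sqrt D}+(1-\rho)Z(X_0,Y_0).$$
Given $G\in\mathcal S$, the middle term is Gaussian with variance $o(L^{-2})$. So the event above implies, up to a negligible event, that $X,Y\in\mathcal S$ and $|Z(X,Y)-b-\delta_j|\le2\eta$.

For $X,Y\in\mathcal S$ and bounded $Z$, the log-likelihood ratio of the two laws of $(X,Y)$ is
$$\ln\frac{d\mathbb P_b}{d\mathbb P}=-\frac D2\ln(1-\rho^2)+\frac{2\rho\langle X,Y\rangle-\rho^2(|X|^2+|Y|^2)}{2(1-\rho^2)}=(2bZ-b^2+o(1))\ln n.$$
It follows that
$$\mathbb P(E_j,\ |Z-b-\delta_j|\le2\eta)\ge n^{-\chi_j},\qquad \chi_j=\delta_j^2/\Gamma'+b^2+2b\delta_j+O(\eta).$$
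As $\Gamma'\to\Gamma$ and $\eta\to0$, we have $\chi_1\to r^2b^2<y^2$ and $\chi_2\to I_r(rb,z)$. Fix $\Gamma'$ and $\eta$ so that $\chi_1<y^2$ and $\chi_2<I_r(y,z)+\varepsilon$. The case $j=1$ contradicts $\mathbb P(\Psi)\le2n^{-y^2}$. So $j=2$, and its window lies in $\{Z\ge z\}$. ∎

## C Proof of Theorem 2

We construct a law for one close pair, show that a pair planted from this law is stuck, and then remove the planting.

Let $a<a_\kappa(r)$ with $\kappa\in\{1,2\}$. Increasing $a$ if necessary, assume $a>1/(1+r^2)$. By (1), choose $0<y<\sqrt{1-a}$, $\sqrt a<z'<z$ and $\varepsilon>0$ with
$$I_r(y,z)<\kappa-3\varepsilon,\qquad a+3\varepsilon<\min(1-y^2,z'^2).\tag{5}$$
Note that $y<rz$. Take $\eta_1$ from Theorem 3, and put $M=4/\eta_1$.

**Lemma 7.** *For large $n$, there is a function $f(X,Y)\ge0$ with $\mathbb Ef=1$ that vanishes unless $Z\ge z$ and satisfies*
$$f\le n^{\kappa-\varepsilon},\qquad \mathbb E[f\mid c(X),c(Y)]\le n^{y^2},\qquad \mathbb E[f\mid X]\le M,\qquad \mathbb E[f\mid Y]\le M.$$

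*Proof.* Relax $\mathbb Ef=1$ to $\mathbb Ef\le1$. The feasible set is nonempty, closed, bounded and convex in $L^2$, so some $f$ maximizes $\mathbb Ef$. Suppose $\mathbb Ef<1$.

Let $\Psi$ be the event $\mathbb E[f\mid c(X),c(Y)]>n^{y^2}/2$. Let $U$ be the set of $x$ where $\mathbb E[f\mid X=x]$ or $\mathbb E[f\mid Y=x]$ exceeds $M/2$. By Markov's inequality, these satisfy the hypotheses of Theorem 3. The event in its conclusion has probability at least $n^{-\kappa+2\varepsilon}$, whereas $\mathbb P(f>n^{\kappa-\varepsilon}/2)\le2n^{-\kappa+\varepsilon}$.

So there is a subset of $\{Z\ge z\}$ of positive probability on which all four quantities are at most half their bounds. Adding a small constant to $f$ on this set preserves feasibility and increases $\mathbb Ef$, a contradiction. ∎

**The planted pair is stuck.** In the *planted model*, choose a uniform ordered pair $(s,t)$ of distinct indices. Draw $(X_s,X_t)$ with density $f$ relative to the Gaussian law, and draw the other vectors as before. The builder is not told $(s,t)$. Below, $\mathbb E$ refers to the original model. A planted event $F_{st}$ has probability
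$$\frac1{n(n-1)}\sum_{s\ne t}\mathbb E\big[f(X_s,X_t)\mathbf 1_{F_{st}}\big].$$
Let $\mathcal C$ denote the list of all codes, which determines the graph. Put $\bar f_{st}=\mathbb E[f(X_s,X_t)\mid\mathcal C]\le n^{y^2}$.

We use Rosenthal's inequality in the following form. For a fixed integer $k$, a sum of independent variables in $[0,A]$ with total mean $\mu$ has $k$-norm $O(\mu+A)$. We now exclude three events.

*(i) The source has high degree.* Call $s$ *heavy* if $|N(s)|>n^{a+\varepsilon}$. At most an $n^{-\varepsilon}$ fraction of the vertices are heavy. Given $c(X_s)$, the variables $\bar f_{st}$ are independent with means at most $M$. So $\frac1{n-1}\sum_t\bar f_{st}$ has 2-norm $O(1)$. By Cauchy–Schwarz, the planted source is heavy with probability $O(n^{-\varepsilon/2})$.

*(ii) The source is not heavy and links to $t$.* This has planted probability at most $n^{a+\varepsilon}n^{y^2}/(n-1)$, which is $o(1)$ by (5).

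*(iii) The source is not heavy, and some $u\in N(s)\setminus\{t\}$ has $Z_{ut}\ge z'$.* Define
$$\Xi_{su}=\frac1{n-1}\sum_{t\ne s,u}\mathbb E\big[f(X_s,X_t)\mathbf 1\{Z_{ut}\ge z'\}\mid\mathcal C\big].$$
By a union bound and exchangeability, the planted probability is at most
$$n^{a+\varepsilon}\,\mathbb E\max_{u\ne1}\Xi_{1u}\le n^{a+\varepsilon+1/k}\|\Xi_{12}\|_k,\tag{6}$$
where we fix an integer $k>1/\varepsilon$.

Put $g(x,x')=\mathbb E_Y[f(x,Y)\mathbf 1\{Z(x',Y)\ge z'\}]$. Given the codes of $X_1$ and $X_2$, the summands in $\Xi_{12}$ are independent and lie in $[0,n^{y^2}]$. Their mean is the conditional expectation of $g(X_1,X_2)$. The inequalities of Rosenthal and Jensen give
$$\|\Xi_{12}\|_k=O\big(\|g(X_1,X_2)\|_k+n^{y^2-1}\big).$$

Write $g^k$ using independent copies $Y_1,\dots,Y_k$ of $Y$. If $Z(X_2,Y_i)\ge z'$ for all $i$, then $\langle X_2,\sum_iY_i\rangle\ge kz'L\sqrt D$. Outside a negligible event, $|\sum_iY_i|^2\le(1+o(1))kD$. The probability over $X_2$ is then at most $n^{-kz'^2+o(1)}$. The negligible event contributes a negligible amount because $f\le n^2$. Moreover, $\mathbb E\prod_if(X_1,Y_i)\le M^k$. Hence $\|g\|_k\le n^{-z'^2+o(1)}$, and (5) shows that (6) is $o(1)$.

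Since $f\le n^2$, all vectors also lie in $\mathcal S$ with planted probability $1-o(1)$. Outside (i)–(iii), we have $t\notin N(s)$, $Z_{st}\ge z$, and $Z_{ut}<z'<z$ for every $u\in N(s)$. The planted pair is therefore stuck with probability $1-o(1)$.

**Removing the planting, $\kappa=2$.** The planted data have density
$$\mathcal L=\frac1{n(n-1)}\sum_{s\ne t}f(X_s,X_t)$$
relative to the original data. Terms with disjoint indices are independent. Two terms sharing exactly one index have expected product at most $M$. Two terms sharing both have expected product at most $n^{2-\varepsilon}$. Thus $\operatorname{Var}\mathcal L=O(M/n+n^{-\varepsilon})=o(1)$, and the two laws of the data are at total variation distance $o(1)$. The graph is navigable with probability $o(1)$ under the planted law, and hence under the original one.

**Removing the planting, $\kappa=1$.** Put $\mathcal L_t=\frac1{n-1}\sum_{s\ne t}f(X_s,X_t)$. Then $\mathbb E\mathcal L_t^2\le M+n^{1-\varepsilon}/(n-1)=M+o(1)$. The planted target is lost with probability $1-o(1)$, so Cauchy–Schwarz gives
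$$1-o(1)\le\frac1n\sum_t\mathbb E\big[\mathcal L_t\mathbf 1\{t\text{ is lost}\}\big]\le\sqrt{M+o(1)}\,\Big(\frac1n\sum_t\mathbb P(t\text{ is lost})\Big)^{1/2}.$$
The expected number of lost targets is therefore at least $(1/M-o(1))n$. ∎
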